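# Block Kaczmarz–Motzkin Method via a Single Partition: The Determinantal Sampling Rate for Redundant Incoherent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paving bound for block Kaczmarz methods with a predetermined row partition deteriorates with the largest singular value, whereas blocks redrawn by determinantal sampling are unaffected by a few large singular values. This paper shows that one fixed partition matches determinantal sampling when the system is redundant and incoherent. Suppose that the leverage scores of a matrix with \(m\) rows are at most \(1-\theta\), and that its rank-\(k\) ridge leverage scores are \(O(k/m)\). Then some partition into blocks of \(O(k/\theta)\) rows has a convergence bound independent of the \(k\) largest singular values. The order \(k/\theta\) is optimal. The proof is nonconstructive, but a random partition succeeds with probability at least \(9/10\) if the blocks are larger by a factor \(O(\log^2m)\). Under analogous leverage conditions, splitting the classes of a row clustering removes the large singular values of every cluster at once. The main tool is a new theorem of Kadison–Singer type for quadratic sums of independent random vectors.

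**Keywords:** consistent linear system; Kaczmarz–Motzkin; row partition; clustering method; leverage scores; interlacing families

**MSC:** 65F10; 65F20; 15A42; 60B20

## 1. Introduction

We consider a consistent linear system
\[
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}
\]
and seek its least-norm solution \(x_*=A^\dagger b\). Let \(\sigma_1\ge\dots\ge\sigma_r>0\) be the nonzero singular values of \(A\). A block Kaczmarz method [2] selects a set \(\tau\) of rows and performs the projection
\[
x_{t+1}=x_t+A_\tau^\dagger(b_\tau-A_\tau x_t). \tag{2}
\]
The blocks are often taken from a partition fixed in advance, so that each row is stored once and each block is factorized once.

Needell and Tropp [3] proved that uniform sampling from \(p\) such blocks has convergence factor at most \(1-\sigma_r^2/(p\max_\tau\|A_\tau\|^2)\). The denominator is at least \(\sigma_1^2\) for every partition. Several authors have sought better partitions by examining the correlations between rows [1,4,5]. In particular, Liao, Lu and Yin [1] combine mean shift clustering with a greedy rule of Motzkin type. Their estimate also involves the largest block norm. They leave open how the clustering bandwidth affects convergence and which clustering criterion should be used.

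Much stronger bounds are known without a partition. Determinantal sampling [6,7] and sketching [8] remove the largest singular values from the rate. Dereziński, Needell, Rebrova and Yang [9] obtain this effect with a stored collection of overlapping blocks, after mixing the rows by a randomized Hadamard transform. Lok and Rebrova [10] obtain it by enforcing a common subsystem at every step. In the other direction, Tu et al. [11] exhibit square systems on which block Gauss–Seidel with any fixed partition is arbitrarily slower than with resampled blocks.

This paper identifies what a partition needs in order to compete: redundancy, measured by the distance \(\theta\) of the leverage scores from one. There are three main results.

- Suppose that \(p\) is a power of two, and that \(1/m\) and the \(\lambda\)-ridge leverage scores are at most a small multiple of \(\theta/p\). Then some partition into \(p\) blocks of size \(O(m/p)\) has an average projector dominating \(A^TA(A^TA+\lambda I)^{-1}\). This matrix is exactly the expected projector of determinantal sampling (Theorem 2). No rows are mixed or repeated, and no logarithm is lost.
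- Under corresponding conditions, a clustering can be refined to a partition that is, up to a constant, as good as determinantal sampling *within the clusters* (Theorem 3). This can be arbitrarily better than determinantal sampling from the whole matrix.
- The dependence on \(\theta\) is optimal (Theorem 4 and Example 1).

The proofs rest on Theorem 1, a dimension-free lower bound for a quadratic sum \(\sum_{i,j}G_{ij}w_iw_j^T\). It uses the interlacing families and barrier functions of Marcus, Spielman and Srivastava [12]. Barrier arguments for second-order differential operators appear in [13,14]. The new ingredient is a *lower* bound on one barrier function, which controls a mixed derivative and yields the linear dependence on \(\theta\). To bound the block sizes we use repeated halving, in the spirit of Bownik's binary selectors [15].

Section 2 recalls the algorithms and the tools. Section 3 contains the selection theorem, the construction of the partition and the convergence theory. Section 4 gives two analytic examples, and Section 5 concludes.

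## 2. Block Kaczmarz Algorithms and Auxiliary Results

We assume \(m\ge3\). The \(i\)th row of \(A\) is \(a_i^T\), the row space is \(\mathcal R\), and \(P_\tau=A_\tau^\dagger A_\tau\), with \(P_\emptyset=0\). Norms are Euclidean or spectral, and \(\preceq\) is the positive semidefinite order. The letters \(c\) and \(C\) denote positive absolute constants.

The *leverage scores* of a subspace of \(\mathbb R^m\) are the diagonal entries of its orthogonal projector. Those of a matrix are those of its column space. For \(\lambda>0\), put
\[
\ell_i(A,\lambda)=a_i^T(A^TA+\lambda I)^{-1}a_i,\qquad F(A,\lambda)=A^TA(A^TA+\lambda I)^{-1}.
\]
The numbers \(\ell_i(A,\lambda)\) are the *ridge leverage scores*. Completing the square gives
\[
\lambda\,x^TF(A,\lambda)x=\min_u\big(\|Au\|^2+\lambda\|u-x\|^2\big). \tag{3}
\]

### 2.1. Fixed and Resampled Blocks

**Algorithm 1** Block Kaczmarz–Motzkin method with a fixed partition

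**Input:** \(A\), \(b\), \(x_0\in\mathcal R\), a partition \(\mathcal T\), probabilities \((\pi_\tau)_{\tau\in\mathcal T}\), and \(\eta\in(0,1]\).

For \(t=0,1,\dots\):

1. Select \(\tau\in\mathcal T\) by one of two rules.
   - *Motzkin rule:* take a block for which \(\|A_\tau^\dagger(b_\tau-A_\tau x_t)\|^2\) is at least \(\eta\) times its maximum over \(\mathcal T\).
   - *Random rule:* draw \(\tau\) with probability \(\pi_\tau\).
2. Update by (2).

The Motzkin rule here compares distances, whereas [1] compares block residual norms. Both rules of Algorithm 1 are controlled by the *gap*
\[
\gamma=\min_{x\in\mathcal R,\ \|x\|=1}\ \sum_\tau\pi_\tau\|P_\tau x\|^2 .
\]

**Lemma 1.** *The Motzkin rule gives \(\|x_t-x_*\|^2\le(1-\eta\gamma)^t\|x_0-x_*\|^2\). The random rule gives \(\mathbb E\|x_t-x_*\|^2\le(1-\gamma)^t\|x_0-x_*\|^2\).*

**Proof.** The error \(e\) stays in \(\mathcal R\), and a step reduces \(\|e\|^2\) by \(\|P_\tau e\|^2\). The average of this reduction, and hence its maximum, is at least \(\gamma\|e\|^2\). □

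Determinantal sampling draws a subset \(\tau\) of all the rows with probability proportional to \(\det(A_\tau A_\tau^T/\lambda)\). It satisfies [6,7]
\[
\mathbb E P_\tau=F(A,\lambda),\qquad \mathbb E|\tau|=\sum_i\ell_i(A,\lambda)=\sum_{j=1}^r\frac{\sigma_j^2}{\sigma_j^2+\lambda}. \tag{4}
\]
Its gap is therefore \(\sigma_r^2/(\sigma_r^2+\lambda)\).

### 2.2. Stable Polynomials and Rank-One Sums

A real polynomial \(f\) is *real stable* if it does not vanish when all its variables have positive imaginary part. A nonzero determinant \(\det(M+\sum_i y_iV_i)\), with \(M\) symmetric and \(V_i\succeq0\), is real stable. A real point is *above the roots* of \(f\) if \(f\) is positive there and at every coordinatewise larger point. For a variable \(s\), write \(\Phi_s=\partial_sf/f\).

**Lemma 2.** *Let \(f\) be real stable, and let \(y,z,s\) be variables.*

(a) *The polynomial \((1+\partial_y+\partial_z)f\) is real stable. Fixing a variable at a real value gives a real stable polynomial or zero.*

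(b) *We have \(\partial_y\Phi_s\le0\) at every real point where \(f\ne0\).*

(c) *Along the line in direction \(y\) through a point above the roots,*
\[
\Phi_y=\sum_k\frac1{y-\rho_k},\qquad \Phi_s=c_0+\sum_k\frac{c_k}{y-\rho_k},
\]
*where the \(\rho_k\) are the roots of \(f\) on that line, all real, and \(c_0,c_k\ge0\).*

(d) *The points above the roots form a convex set, on which \(\Phi_s\) is convex.*

Parts (a)–(c) are standard consequences of Hurwitz's theorem and of the inequality \(\operatorname{Im}\Phi_s\le0\) on the product of upper half-planes; see [12,16]. Part (d) follows by homogenization from the concavity of \(h/D_vh\) on the hyperbolicity cone of a hyperbolic polynomial \(h\) [17,18].

**Lemma 3** ([12,19]). *Let \(M\) be symmetric, and let \(v_1,\dots,v_m\) be independent, finitely supported random vectors. Then*
\[
\mathbb E\det\Big(xI+M+\sum_iv_iv_i^T\Big)=\prod_i(1+\partial_{y_i})\det\Big(xI+M+\sum_iy_i\,\mathbb Ev_iv_i^T\Big)\Big|_{y=0}.
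\]
*If this polynomial has no root in \([0,\infty)\), then \(M+\sum_iv_iv_i^T\succ0\) for some outcome.*

This is the interlacing theorem of [12], used for the smallest eigenvalue as in [19]. To include \(M\), shift it by a multiple of the identity and write it as a sum of deterministic rank-one matrices.

**Lemma 4** ([14]). *For any finite family of vectors \(z_k\), there are signs \(s_k\in\{\pm1\}\) with*
\[
\Big\|\sum_ks_kz_kz_k^T\Big\|\le4\Big\|\sum_k\|z_k\|^2z_kz_k^T\Big\|^{1/2}.
\]

## 3. Block Kaczmarz–Motzkin Method with a Single Partition

A partition converges slowly when there are vectors, one in the kernel of each block, that are close to each other. Their differences produce a vector in the column space of \(A\). To exclude this, we bound from below its component orthogonal to that space. The squared norm of this component is a quadratic sum over pairs of rows.

### 3.1. A Selection Theorem for Quadratic Sums

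**Theorem 1.** *Let \(0\preceq G\preceq I\) be an \(m\times m\) matrix with diagonal entries \(g_i\). Let \(w_1,\dots,w_m\) be independent, finitely supported, mean-zero random vectors whose covariances \(V_i\) satisfy \(\operatorname{tr}V_i\le\varepsilon\le1/10\). Let \(W\) have rows \(w_i^T\). Then some outcome satisfies*
\[
W^TGW\succeq(1-6\varepsilon)\sum_ig_iV_i-I .
\]

**Proof.** Write \(I-G=UU^T\), and let \(u_i^T\) be the rows of \(U\). Then \(\sum_iu_iu_i^T\preceq I\) and \(h_i:=\|u_i\|^2=1-g_i\). Put
\[
\varphi=\frac{\varepsilon}{1-\varepsilon},\qquad \beta=2\varphi,\qquad t_i=(1-6\varepsilon)g_i,\qquad M=I-\sum_it_iV_i .
\]
By taking a Schur complement, it suffices to find an outcome for which
\[
\mathbf M=\begin{pmatrix}M+W^TW&W^TU\\U^TW&I\end{pmatrix}=\big(M\oplus(I-U^TU)\big)+\sum_i(w_i\oplus u_i)(w_i\oplus u_i)^T
\]
is positive definite.

Define
\[
f_0=\det\Big((x+\omega)I+M+\sum_iy_iV_i\Big)\det\Big((1+x)I+\sum_iz_iu_iu_i^T\Big),
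\]
\[
f_i=(1+\partial_{y_i}+\partial_{z_i})f_{i-1}\big|_{y_i=0,\,z_i=-1}=(1+\partial_{y_i}-\partial_{y_i}\partial_{z_i})f_{i-1}\big|_{y_i=z_i=0}.
\]
The two expressions agree because \(f_{i-1}\) is affine in \(z_i\). Each \(f_i\) is real stable or zero. Since \(\mathbb Ew_i=0\), the second moment of \(w_i\oplus u_i\) is \(V_i\oplus u_iu_i^T\). Hence \(f_m|_{\omega=0}=\mathbb E\det(xI+\mathbf M)\).

By Lemma 3, it remains to prove the following claim for \(i=0,\dots,m\).

*Claim.* The point \(x=\omega=0\), \(y_j=t_j\), \(z_j=-\beta\) \((j>i)\) is above the roots of \(f_i\), and at this point
\[
\Phi_{y_j}\le\varepsilon,\qquad \Phi_{z_j}\le\frac{h_j}{1-\beta}\qquad(j>i). \tag{5}
\]

For \(i=0\), the two matrices in \(f_0\) are \(I\) and \(I-\beta U^TU\succeq(1-\beta)I\), so the claim holds. Assume it for \(f=f_{i-1}\). We drop the index \(i\) and display only the coordinates \((y,z)=(y_i,z_i)\). The current point is \((t,-\beta)\).

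*Step 1: positivity and a lower barrier bound.* Fix \(y=t\) and increase the other coordinates arbitrarily. By Lemma 2(b), we still have \(\Phi_y\le\varepsilon\). Thus every root in \(y\) satisfies \(t-\rho_k\ge1/\varepsilon\). Since \(t\le1\),
\[
-\rho_k\ge(1-\varepsilon)(t-\rho_k)>0. \tag{6}
\]
It follows that \((0,-\beta)\) is above the roots of \(f\).

Differentiation in any \(y_j\) lowers the degree in \(\omega\). The leading coefficient of \(f\) in \(\omega\) is therefore \(\det((1+x)I+\sum_{j\ge i}z_ju_ju_j^T)\). As \(\Phi_z\) is nonincreasing in \(\omega\), letting \(\omega\to\infty\) gives
\[
\Phi_z(y,0)\ge u^T\Big(I-\beta\sum_{j>i}u_ju_j^T\Big)^{-1}u\ge h\qquad(y\ge0). \tag{7}
\]

*Step 2: estimates at \((0,0)\).* Since \(f\) is affine in \(z\), (5) gives
\[
\Phi_z(t,0)=\frac{\Phi_z(t,-\beta)}{1+\beta\Phi_z(t,-\beta)}\le\frac h{1-\beta g}\le h+\beta g .
\]
Apply Lemma 2(c) to \(y\mapsto\Phi_z(y,0)\). By (7), its constant term satisfies \(c_0\ge h\). Set
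\[
\Delta=\Phi_z(0,0)-h,\qquad B=-\partial_y\Phi_z(0,0).
\]
Using (6) term by term, we obtain at \((0,0)\)
\[
\Phi_y\le\varphi,\qquad 0\le\Delta\le\frac{\beta g}{1-\varepsilon}\le\frac g4,\qquad 0\le B=\sum_k\frac{c_k}{\rho_k^2}\le\Phi_y\Delta. \tag{8}
\]
The last inequality holds because \(1/|\rho_k|\le\Phi_y\) and \(\sum_kc_k/|\rho_k|=\Phi_z-c_0\le\Delta\).

The next polynomial is \(f_i=f\cdot(1+E)\), evaluated at \(y=z=0\), where
\[
E=\Phi_y(1-\Phi_z)-\partial_y\Phi_z .
\]
At the current values of the other variables, \(E=\Phi_y(g-\Delta)+B\in[0,\varphi]\). When those variables increase, \(\Phi_z\) stays at most one, so \(E\) stays nonnegative. Hence the point in the claim is above the roots of \(f_i\).

*Step 3: the remaining barriers do not increase.* Let \(s\) be a remaining variable. At \((0,0)\), put
\[
Y=-\partial_y\Phi_s\ge0,\qquad Z=-\partial_z\Phi_s\ge0,\qquad S=\partial_s\partial_y\Phi_z .
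\]
With \(\psi=\Phi_z|_{z=0}\), we have \(f=f|_{z=0}\,(1+z\psi)\). Lemma 2(b) at \((0,z)\) therefore reads
\[
0\le-\partial_y\partial_s\log|f|=Y-qS+q^2BZ,\qquad q=\frac z{1+z\psi}.
\]
As \(z\) ranges over the reals, \(q\) omits at most one value. Thus
\[
|S|\le2\sqrt{BYZ}\le\Delta Y+\varphi Z
\]
by (8). Consequently,
\[
\partial_sE=-(g-\Delta)Y+\Phi_yZ-S\le-(g-2\Delta)Y+\beta Z .
\]
Moreover,
\[
\frac{g-2\Delta}{1+E}\ge(1-\varepsilon)g-\frac{4\varepsilon g}{1-\varepsilon}\ge t .
\]
It follows that
\[
\frac{\partial_sf_i}{f_i}=\Phi_s(0,0)+\frac{\partial_sE}{1+E}\le\Phi_s(0,0)-tY+\beta Z\le\Phi_s(t,-\beta).
\]
The last step is the tangent inequality for the convex function \(\Phi_s\). Hence (5) persists, and the claim follows. □

**Remark 1.** Suppose that \(\mathbb E\,W^TGW=I\) and \(\operatorname{tr}V_i\le\varepsilon\le1/25\). Applying Theorem 1 to \((6\varepsilon)^{-1/4}w_i\) gives an outcome with \(W^TGW\succeq(1-5\sqrt\varepsilon)I\). The diagonal of \(G\) may be arbitrarily small.

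### 3.2. Balanced Assignments

Theorem 1 does not bound block sizes, so a preparatory step is needed. Let \(\mathcal C_1,\dots,\mathcal C_J\) partition \(\{1,\dots,m\}\), put \(m_j=|\mathcal C_j|\), and let each \(p_j\ge1\) be a power of two. An *assignment* gives each \(i\in\mathcal C_j\) a label \(v(i)\in\{1,\dots,p_j\}\). Its blocks are \(\tau_{jv}=\{i\in\mathcal C_j:v(i)=v\}\). In sums over \(i\), the index \(j\) denotes the cluster containing \(i\).

**Algorithm 2** Random splitting of a clustering

**Input:** clusters \(\mathcal C_j\) and numbers \(p_j\).

Choose the labels \(v(i)\) independently and uniformly, and return the blocks \(\tau_{jv}\).

**Lemma 5.** *There are absolute constants \(\varepsilon_0>0\) and \(C_0\ge1\) with the following property. Let \(0\preceq G\preceq I\) have diagonal entries \(g_i\ge\theta>0\). For \(i\in\mathcal C_j\), let \(w_{i1},\dots,w_{ip_j}\) be vectors in a common space of dimension at most \(m^2\), with*
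\[
\sum_vw_{iv}=0,\qquad\|w_{iv}\|^2\le\varepsilon,\qquad D:=\sum_i\frac{g_i}{p_j}\sum_vw_{iv}w_{iv}^T\preceq I .
\]
*Assume that \(p_j\le\varepsilon\theta m_j\) whenever \(p_j\ge2\). If \(\varepsilon\le\varepsilon_0\), there is an assignment for which the matrix \(W\) with rows \(w_{i,v(i)}^T\) satisfies*
\[
W^TGW\succeq\tfrac14D-\tfrac18I,\qquad\theta\,W^TW\preceq C_0I,\qquad|\tau_{jv}|\le C_0\frac{m_j}{p_j}. \tag{9}
\]
*If \(\varepsilon\le\varepsilon_0/\log^2m\), Algorithm 2 achieves (9) with probability at least \(9/10\).*

**Proof.** Let \(e_i\) be the coordinate vectors of \(\mathbb R^m\), and put \(r_i=G^{1/2}e_i\). Then \(\|r_i\|^2=g_i\) and \(\sum_ir_ir_i^T=G\). Let \(e_{jv}\) be orthonormal vectors indexed by the blocks.

*Step 1: short lists.* Give each row a list of labels, initially all \(p_j\) of them. Write \(\operatorname{av}\) for the average over the current list of row \(i\), and put \(\bar w_i=\operatorname{av}w_{iv}\). We track the five matrices
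\[
R_1=\sum_ir_i\bar w_i^T,\qquad R_2=\sum_i\sqrt{g_i}\,e_i\bar w_i^T,
\]
\[
D_1=\sum_ig_i\operatorname{av}w_{iv}w_{iv}^T,\quad D_2=\theta\sum_i\operatorname{av}w_{iv}w_{iv}^T,\quad D_3=\sum_i\frac{p_j}{m_j}\operatorname{av}e_{jv}e_{jv}^T .
\]
Initially \(R_1=R_2=0\), \(D_1=D\), \(D_2\preceq I\) and \(D_3=I\).

Suppose that \(D_1,D_2,D_3\preceq2I\) and that the longest lists have length \(L\ge2\). Divide each such list into pairs. For each of its labels, define
\[
z_{iv}=g_i^{-1/4}r_i\oplus g_i^{1/4}e_i\oplus g_i^{1/4}w_{iv}\oplus g_i^{1/2}w_{iv}\oplus\theta^{1/2}w_{iv}\oplus(p_j/m_j)^{1/2}e_{jv}.
\]
Each of the six components has squared norm at most \(\sqrt{g_i}\). To a pair \((v,v')\), associate \(z=(z_{iv}\oplus z_{iv'})/\sqrt L\), so that \(\|z\|^2\le12\sqrt{g_i}/L\).

The matrix \(\sum\|z\|^2zz^T\) has twelve diagonal blocks. They are bounded by \(12/L\) times \(G,I,D_1,D_1,D_2,D_3\), respectively, with each bound occurring twice. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, which here is at most \(288/L\). Lemma 4 gives signs with \(\|\sum\pm zz^T\|\le68/\sqrt L\).

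Keep \(v\) from a pair with positive sign, and \(v'\) otherwise. The list average of any quantity \(X_v\) changes by \(L^{-1}\sum\pm(X_v-X_{v'})\). Hence the change in each tracked matrix is a difference of two submatrices of \(\sum\pm zz^T\), and has norm at most \(136/\sqrt L\).

Fix a power of two \(d\) such that \(\sum_{L=2d,4d,\dots}136/\sqrt L\le0.01\). Repeat the halving until all lists have length at most \(d\). Each tracked matrix moves by at most \(0.01\) in total, so the bounds \(D_1,D_2,D_3\preceq2I\) hold throughout.

Every assignment from the final lists satisfies \(\theta W^TW\preceq dD_2\preceq2dI\). The bound on \(D_3\) likewise gives \(|\tau_{jv}|\le2d\,m_j/p_j\).

*Step 2: the final choice.* Choose \(v(i)\) independently and uniformly from the final lists. Let \(W'\) have rows \((w_{i,v(i)}-\bar w_i)^T\). Their covariances \(V_i\) have trace at most \(\varepsilon\), and
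\[
\sum_ig_iV_i=D_1-R_2^TR_2\succeq D-0.011I .
\]
Take \(\varepsilon_0\le1/6000\) and apply Theorem 1 to \(10W'\). Some outcome satisfies \(W'^TGW'\succeq0.9D-0.02I\). Since \(G^{1/2}W=G^{1/2}W'+R_1\),
\[
W^TGW\succeq\tfrac12W'^TGW'-R_1^TR_1\succeq0.45D-0.011I .
\]
This proves the first assertion.

*Step 3: random assignments.* Now let the labels come from Algorithm 2. Put \(w_i=w_{i,v(i)}\) and \(\Lambda=\log m\). We use the following inequality [20]. If \(S_i\) are independent centered matrices with dimensions at most \(m^2\) and \(\|S_i\|\le a\), then
\[
\Big(\mathbb E\Big\|\sum_iS_i\Big\|^2\Big)^{1/2}\le C\big(\sqrt{\nu\Lambda}+a\Lambda\big), \tag{10}
\]
where \(\nu=\max\{\|\sum_i\mathbb ES_iS_i^T\|,\|\sum_i\mathbb ES_i^TS_i\|\}\).

Consider the three sums
\[
\sum_ig_iw_iw_i^T,\qquad\theta\sum_iw_iw_i^T,\qquad\sum_i\frac{p_j}{m_j}e_{j,v(i)}e_{j,v(i)}^T .
\]
Their means are at most \(I\), and each nonconstant summand is positive semidefinite with norm at most \(\varepsilon\). By (10), each sum deviates from its mean by \(O(\sqrt{\varepsilon\Lambda})\) in expected norm.

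It remains to estimate \(H=\sum_{i\ne l}G_{il}w_iw_l^T\). Let \(w_l'\) be independent copies of \(w_l\), and put
\[
N=\sum_lr_lw_l'^T,\qquad q_i=N^Tr_i=\sum_lG_{il}w_l' .
\]
Decoupling for centered variables [21, Section 6.1] gives \(\mathbb E\|H\|\le4\,\mathbb E\|\sum_iw_iq_i^T\|\).

By (10), \(\mathbb E\|N\|^2\le C\Lambda\). Since \(\sum_lG_{il}^2\le g_i\), Hoeffding's inequality in Hilbert space [22] gives
\[
\Pr\big(\|q_i\|>t\sqrt{\varepsilon g_i}\big)\le2e^{-t^2/2}.
\]
Thus \(\chi=\max_i\|q_i\|^2/g_i\) satisfies \(\mathbb E\chi\le C\varepsilon\Lambda\).

Conditionally on the copies, (10) applies to \(\sum_iw_iq_i^T\) with \(\nu\le\chi+\varepsilon\|N\|^2\) and \(a\le\sqrt{\varepsilon\chi}\). Hence \(\mathbb E\|H\|\le C\sqrt\varepsilon\,\Lambda\). For small \(\varepsilon_0\), Markov's inequality shows that, with probability at least \(9/10\), the three deviations and \(\|H\|\) are all at most \(1/16\). This implies (9). □

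### 3.3. Convergence Theory

The first result concerns the whole matrix, without clustering.

**Theorem 2.** *There are absolute constants \(c,C>0\) such that the following holds. Let the leverage scores of \(A\) be at most \(1-\theta\), where \(\theta>0\). Let \(\lambda>0\), and let \(p\) be a power of two with*
\[
(p-1)\big(\ell_i(A,\lambda)+1/m\big)\le c\,\theta\qquad\text{for all }i. \tag{11}
\]
*Then the rows have a partition into \(p\) blocks of size at most \(Cm/p\), some possibly empty, such that*
\[
\frac1p\sum_\tau P_\tau\succeq A^TA(A^TA+\lambda I)^{-1}. \tag{12}
\]
*If (11) holds with \(c/\log^2m\) in place of \(c\), Algorithm 2 with one cluster returns such a partition with probability at least \(9/10\).*

The second result allows a different dominant subspace in each cluster. Let \(A_j\) be the submatrix with rows in \(\mathcal C_j\). For \(i\in\mathcal C_j\), write \(\ell_i(A_j,\lambda)=a_i^T(A_j^TA_j+\lambda I)^{-1}a_i\). Choose any splittings \(A_j=L_j+T_j\); typically \(L_j\) is a low-rank approximation of \(A_j\). Let \(\mathcal L\subset\mathbb R^m\) be a subspace containing the columns of \(A\) and the columns of every \(L_j\), extended by zero outside \(\mathcal C_j\).

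**Theorem 3.** *There are absolute constants \(c,C>0\) such that the following holds. Let the leverage scores of \(\mathcal L\) be at most \(1-\theta\), where \(\theta>0\). Let \(\lambda_j>0\) and the powers of two \(p_j\) satisfy*
\[
\|T_j\|^2\le\theta\lambda_j,\qquad(p_j-1)\big(\ell_i(A_j,\lambda_j)+1/m_j\big)\le c\,\theta\quad(i\in\mathcal C_j). \tag{13}
\]
*Then each cluster can be split into \(p_j\) blocks \(\tau_{jv}\) of size at most \(Cm_j/p_j\), some possibly empty, such that*
\[
\sum_j\frac{\lambda_j}{p_j}\sum_vP_{\tau_{jv}}\succeq\frac1C\sum_j\lambda_jF(A_j,\lambda_j). \tag{14}
\]
*If (13) holds with \(c/\log^2m\) in place of \(c\), Algorithm 2 returns such a partition with probability at least \(9/10\).*

**Proof of Theorem 3.** Let \(G\) be the orthogonal projector onto \(\mathcal L^\perp\), so that \(g_i\ge\theta\). Let \(\mathcal N\) be the space of families \(\zeta=(\zeta_{jv})\) in \(\mathcal R\) with \(\sum_v\zeta_{jv}=0\) for every \(j\). For \(c\le1/2\), (13) gives \(p_j\le m_j\), so \(\dim\mathcal N\le m^2\). Define
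\[
\mathcal D(\zeta)=\sum_i\frac{g_i}{p_j}\sum_v(a_i^T\zeta_{jv})^2,\qquad \mathcal E(\zeta)=\sum_j\frac{\lambda_j}{p_j}\sum_v\|\zeta_{jv}\|^2 .
\]
Equip \(\mathcal N\) with the Euclidean norm \(|\zeta|^2=\mathcal D(\zeta)+\theta\mathcal E(\zeta)\).

Let \(w_{iv}\in\mathcal N\) represent the functional \(\zeta\mapsto a_i^T\zeta_{jv}\). Then \(\sum_vw_{iv}=0\). The matrix \(D\) of Lemma 5 represents \(\mathcal D\), so \(D\preceq I\). Furthermore,
\[
|\zeta|^2\ge\frac\theta{p_j}\,\zeta_{jv}^T(A_j^TA_j+\lambda_jI)\zeta_{jv}.
\]
For \(p_j\ge2\), this gives \(|w_{iv}|^2\le p_j\ell_i(A_j,\lambda_j)/\theta\le2c\), and (13) also gives \(p_j\le2c\theta m_j\). For \(p_j=1\), we have \(w_{i1}=0\). Thus Lemma 5 applies with \(\varepsilon=2c\), or with \(\varepsilon=2c/\log^2m\) in the random case.

Fix an assignment satisfying (9). The first inequality in (9) says that \(8\|GW\zeta\|^2\ge\mathcal D(\zeta)-\theta\mathcal E(\zeta)\). Hence
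\[
|\zeta|^2\le8\|GW\zeta\|^2+2\theta\mathcal E(\zeta).
\]
The second inequality in (9) now yields, with \(C_1=8C_0\),
\[
\|W\zeta\|^2\le C_1\big(\mathcal E(\zeta)+\theta^{-1}\|GW\zeta\|^2\big). \tag{15}
\]

Given \(x\in\mathcal R\), put
\[
u_{jv}=x-P_{\tau_{jv}}x,\qquad\bar u_j=\frac1{p_j}\sum_vu_{jv},\qquad\zeta_{jv}=u_{jv}-\bar u_j,\qquad\xi_j=\bar u_j-x .
\]
Splitting a mean square into its mean and variance gives
\[
\sum_j\frac{\lambda_j}{p_j}\sum_v\|P_{\tau_{jv}}x\|^2=\mathcal E(\zeta)+\sum_j\lambda_j\|\xi_j\|^2. \tag{16}
\]

For \(i\in\tau_{jv}\), we have \(a_i^Tu_{jv}=0\), so \((W\zeta)_i=-a_i^T\bar u_j\). The restriction of \(-W\zeta\) to \(\mathcal C_j\) is therefore
\[
A_j\bar u_j=A_jx+L_j\xi_j+T_j\xi_j .
\]
The first two terms, assembled over all clusters, form a vector in \(\mathcal L\). Thus \(\|GW\zeta\|^2\le\sum_j\|T_j\xi_j\|^2\), and (15) becomes
\[
\sum_j\|A_j\bar u_j\|^2\le C_1\Big(\mathcal E(\zeta)+\theta^{-1}\sum_j\|T_j\xi_j\|^2\Big). \tag{17}
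\]
By (3), (13) and (17),
\[
\sum_j\lambda_jx^TF(A_j,\lambda_j)x\le\sum_j\big(\|A_j\bar u_j\|^2+\lambda_j\|\xi_j\|^2\big)\le(C_1+1)\Big(\mathcal E(\zeta)+\sum_j\lambda_j\|\xi_j\|^2\Big).
\]
Together with (16), this proves (14) on \(\mathcal R\). Both sides vanish on \(\mathcal R^\perp\). □

**Proof of Theorem 2.** Use the preceding proof with one cluster, \(L_1=A\), \(T_1=0\), \(\mathcal L=\operatorname{range}(A)\) and \(\lambda_1=\lambda/C_1\). Since \(\ell_i(A,\lambda_1)\le C_1\ell_i(A,\lambda)\), condition (11) implies (13) after \(c\) is decreased.

Inequality (17) reads \(\|A\bar u_1\|^2\le\lambda p^{-1}\sum_v\|\zeta_{1v}\|^2\). By (16) and (3),
\[
\frac1p\sum_\tau\|P_\tau x\|^2\ge\|\bar u_1-x\|^2+\lambda^{-1}\|A\bar u_1\|^2\ge x^TF(A,\lambda)x .\qquad\square
\]

For \(1\le k<r\), the *rank-\(k\) ridge leverage scores* are those with \(\lambda=k^{-1}\sum_{j>k}\sigma_j^2\). By (4), they sum to at most \(2k\).

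**Corollary 1.** *Suppose that the leverage scores of \(A\) are at most \(1-\theta\), where \(\theta>0\), and that its rank-\(k\) ridge leverage scores are at most \(\mu k/m\), where \(\mu\ge1\). Then some partition into blocks of \(O(\mu k/\theta)\) rows has, with uniform probabilities, the gap*
\[
\gamma\ge\frac{k\sigma_r^2}{k\sigma_r^2+\sum_{j>k}\sigma_j^2}. \tag{18}
\]
*With probability at least \(9/10\), Algorithm 2 attains (18) with blocks of \(O(\mu k\theta^{-1}\log^2m)\) rows.*

**Proof.** Let \(p\) be the largest power of two with \(2(p-1)\mu k/m\le c\theta\). Then (11) holds and \(p\ge c\theta m/(4\mu k)\). Apply (12). In the random case, replace \(c\) by \(c/\log^2m\). □

Lemma 1 turns (18) into a convergence bound for both rules of Algorithm 1.

**Remark 2.** The ridge condition is an incoherence assumption. Let \(U_k\) contain the first \(k\) left singular vectors, and let \(A_{[k]}\) be the best rank-\(k\) approximation of \(A\). Then
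\[
\ell_i(A,\lambda)\le\|U_k^Te_i\|^2+\lambda^{-1}\|(A-A_{[k]})^Te_i\|^2 .
\]
Thus \(\mu=O(1)\) when each of \(U_k\) and \(A-A_{[k]}\) has rows of comparable norm. Rescaling rows does not change any \(P_\tau\), so the theorems may also be applied after a row scaling.

**Remark 3.** With probabilities proportional to \(\lambda_j/p_j\), the gap in Theorem 3 is at least an absolute constant times the smallest eigenvalue on \(\mathcal R\) of
\[
\frac{\sum_j\lambda_jF(A_j,\lambda_j)}{\sum_j\lambda_j}.
\]
Subject to (13), this gives a criterion for comparing clusterings, including those produced by different mean shift bandwidths.

### 3.4. Necessity of Redundancy

The leverage scores average to \(r/m\), so \(\theta\le(m-r)/m\). The next theorem shows that the number \(m-r\) of redundant equations limits every partition.

**Theorem 4.** *Let \(1\le k<r\), and suppose that every \(k\) rows of \(U_k\) are linearly independent. Let \(\rho>0\) be the least nonzero singular value among all row submatrices of \(U_k\). Consider any partition into blocks of at most \(s\) rows, where*
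\[
s<\frac{km}{m-r+k}.
\]
*Then there is a unit vector \(x\in\mathcal R\) with*
\[
\sum_\tau\|P_\tau x\|^2\le\frac{\sigma_{k+1}^2}{\rho^2\sigma_k^2}.
\]
*Starting from the error \(x\), every sequence of steps (2) on these blocks, or on subsets of them, needs at least \(\rho^2\sigma_k^2/(4\sigma_{k+1}^2)\) steps to halve the error.*

**Proof.** Let \(\mathcal W\) consist of the vectors \(y\in\mathbb R^m\) with \(y_\tau\in\operatorname{range}((U_k)_\tau)\) for every block. Then
\[
\dim\mathcal W=\sum_\tau\min\{k,|\tau|\}\ge\min\{m,km/s\}>m-r+k .
\]
So \(\mathcal W\) meets the span of the last \(r-k\) left singular vectors nontrivially. Choose \(y=Ax\) in the intersection, with \(x\in\mathcal R\) a unit vector. Then \(\|y\|\le\sigma_{k+1}\).

For each block, write \(y_\tau=(U_k)_\tau c_\tau\) with \(\|c_\tau\|\le\|y_\tau\|/\rho\). The vector \(x^\tau=A^\dagger U_kc_\tau\) satisfies \(A_\tau x^\tau=y_\tau=A_\tau x\). Hence
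\[
\|P_\tau x\|\le\|x^\tau\|\le\frac{\|y_\tau\|}{\rho\sigma_k}.
\]
Summing the squares proves the first assertion.

If a step with projector \(P\) changes the error from \(e\) to \(e'\), then \(e'-x=(I-P)(e-x)-Px\). The two terms are orthogonal, so \(\|e'-x\|^2\le\|e-x\|^2+\|Px\|^2\). Halving the error requires \(\|e-x\|^2\ge1/4\), which gives the bound on the number of steps. □

For a nonsingular square matrix, the size condition is simply \(s<m\). This is the regime of the examples in [11]. Because subsets of blocks are allowed, the bound also covers the thresholded steps of [1], whatever clustering produces blocks of this size.

## 4. Examples

**Example 1** (The optimal block size). Let \(k<n<m\), with \(k\) and \(n\) odd. Put \(\theta=1-n/m\), and assume \(k\le\theta m\). Sample the functions
\[
1,\ \cos t,\ \sin t,\ \dots,\ \cos\tfrac{n-1}2t,\ \sin\tfrac{n-1}2t
\]
at \(m\) equally spaced points of the circle, and normalize the resulting orthogonal columns. Form \(A\) by multiplying the first \(k\) columns by \(R>1\).

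All leverage scores equal \(1-\theta\). All rank-\(k\) ridge leverage scores are equal, and hence at most \(2k/m\). Corollary 1 gives a partition into blocks of \(O(k/\theta)\) rows with \(\gamma\ge k/n\), for every \(R\).

A nonzero trigonometric polynomial of degree \((k-1)/2\) has at most \(k-1\) zeros on the circle. Thus every \(k\) rows of \(U_k\) are independent, and Theorem 4 applies. Every partition into blocks of fewer than \(k/(2\theta)\) rows needs at least \(\rho^2R^2/4\) steps to halve some initial error, where \(\rho\) does not depend on \(R\).

The smallest block size that removes the dependence on \(R\) is therefore of order \(k/\theta\). In particular, the right-hand side of (11) cannot be improved by more than a constant factor.

**Example 2** (Narrow clusters). Suppose that each cluster has at least four rows and lies within distance \(\delta>0\) of its mean \(c_j\). Write
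\[
a_i=c_j+\delta s_i,\qquad\|s_i\|\le1,\qquad\sum_{i\in\mathcal C_j}s_i=0 .
\]
Let \(S\) have rows \(s_i^T\), and let \(S_j\) be its submatrices. Assume that \(S\) has full column rank and leverage scores at most \(1/2\).

Take \(L_j=\mathbf 1c_j^T\) and \(T_j=\delta S_j\). Let \(\mathcal L\) be the orthogonal sum of \(\operatorname{range}(S)\) and the span of the cluster indicators. Its leverage scores are at most \(3/4\), so we may take \(\theta=1/4\).

With \(\lambda_j=4\delta^2m_j\), we have \(\|T_j\|^2\le\theta\lambda_j\). Since \(A_j^TA_j=m_jc_jc_j^T+\delta^2S_j^TS_j\),
\[
\ell_i(A_j,\lambda_j)\le\frac2{m_j}+\frac{2\delta^2}{\lambda_j}=\frac5{2m_j},\qquad\lambda_jF(A_j,\lambda_j)\succeq\frac45\,\delta^2S_j^TS_j .
\]
The second inequality follows from the operator monotonicity of \(t\mapsto t/(t+\lambda_j)\).

Choose each \(p_j\) as large as (13) permits. Theorem 3 gives a partition into blocks of size \(O(1)\) with
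\[
\gamma\ge c\,\frac{\sigma_{\min}^2(S)}m .
\]
This bound depends neither on the radius \(\delta\) nor on the cluster means.

For comparison, fix \(S\) and the means, and suppose that the means span a space of dimension \(q\) with \(k<q<n\). As \(\delta\to0\), we have \(\sigma_r^2=O(\delta^2)\), while \(\sigma_q\) stays bounded below. By (4), determinantal sampling with expected block size at most \(k\) needs \(\lambda\ge\sigma_q^2(q-k)/k\). Its gap is therefore \(O(\delta^2)\). In this setting, clustering followed by splitting improves on it by a factor of order at least \(\delta^{-2}\).

## 5. Conclusions

For a system with leverage scores at most \(1-\theta\) and evenly spread ridge leverage scores, one partition into blocks of \(O(k/\theta)\) rows attains the determinantal sampling bound that omits the \(k\) largest singular values. This block size is optimal in order. Under the conditions of Theorem 3, the same holds cluster by cluster up to a constant factor, which gives a quantitative criterion for clustering the rows.

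The absolute constants have not been optimized and are large. The partitions without logarithmic loss are shown to exist, but the efficient construction given here loses a factor \(\log^2m\). Lemma 4 now has a polynomial-time counterpart [23], so a polynomial-time version of Theorem 1 would remove this loss. It also remains open how to choose a clustering that maximizes the quantity in Remark 3.
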